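# Asymptotically Sharp Element Budgets for Least Squares with Numerically Sparse Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core-elements method of Li, Yu, Li and Meng approximates least squares by $(Z^\top X)^{-1}Z^\top y$, where $Z$ retains some elements of the $n\times p$ predictor matrix $X$. We determine how many elements are needed in the worst case if $Z$ is chosen without seeing $y$ and the expected loss must be within a factor $1+\epsilon$ of the optimum for every $y$. Suppose that $X$ has condition number at most $\kappa$ and rows satisfying $\|x_i\|_1^2\le k\|x_i\|^2$. For $\epsilon\le1$, we give a randomized algorithm that keeps and reweights at most $(1+9\sqrt\epsilon)k\kappa^2p/\epsilon$ elements in expectation. It preserves $\det(Z^\top X)$ exactly and is unbiased for the least squares solution. We then prove a lower bound that allows arbitrary entries in $Z$ and any estimator based on $Z^\top y$. The bounds agree, including the leading constant, when $\epsilon\to0$, $k\to\infty$, $k\kappa^2/p\to0$ and $\kappa$ stays bounded away from one. For all $k,\kappa\ge2$, large $p$ and small $\epsilon$, the optimal budget is of order $p\min(p,k\kappa^2)/\epsilon$.

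*Keywords:* Coresets, Element-wise sampling, Lower bound, Numerical sparsity.

## 1 Introduction

In many large predictor matrices, each row has a few large elements and many negligible ones. Gene expression counts and word frequencies are familiar examples. Row-wise subsampling makes little use of this structure, since a selected row is kept in full. For least squares with $p$ predictors, $(1+\epsilon)$-relative error takes order $p/\epsilon$ rows (Chen and Price, 2019), and hence up to order $p^2/\epsilon$ elements.

Li et al. (2024) proposed selecting elements instead. Their core-elements estimator is

$$\widetilde\beta=(Z^\top X)^{-1}Z^\top y,\tag{1}$$

where $Z$ keeps the elements of largest magnitude in each column of $X$. They proved a relative error bound under the condition that $Z$ is close to $X$ in spectral norm, and they argued that numerically sparser matrices should need fewer elements.

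That condition can force the budget to grow linearly with the sample size $n$, even for a single predictor. It therefore leaves open how small the budget for (1) can be, and how much numerical sparsity can save over row selection.

We answer these questions in the worst case, for selection rules that do not see $y$ and that guarantee the error in expectation for every $y$. Let $k$ bound the numerical sparsity $\|x_i\|_1^2/\|x_i\|^2$ of the rows, and let $\kappa$ bound the condition number. The paper makes three contributions.

1. **An algorithm.** For $\epsilon\le1$, a randomized, reweighted version of (1) needs at most $(1+9\sqrt\epsilon)k\kappa^2/\epsilon$ elements per column on average (Theorem 2). This number involves neither $n$ nor $p$, even logarithmically. The matrix $Z^\top X$ is never singular, and the estimator is exactly unbiased for the least squares solution.

2. **A lower bound for sparse matrices.** As $\epsilon\to0$ and $p/d\to\infty$, some nearly orthogonal matrices with at most $d$ non-zeros per row require $(1-o(1))dp/\epsilon$ elements (Theorem 7). This holds for every $Z$ with $O(p)$ columns, whatever its support and values, and for every estimator computed from $Z^\top y$.

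3. **The optimal budget.** The worst-case budget is $(1+o(1))k\kappa^2p/\epsilon$ when $\epsilon\to0$, $k\to\infty$, $k\kappa^2/p\to0$ and $\kappa$ is bounded away from one. It is of order $p\min(p,k\kappa^2)/\epsilon$ for all $k,\kappa\ge2$, once $p$ and $1/\epsilon$ exceed an absolute constant (Theorem 8). In this range, element selection improves on the order $p^2/\epsilon$ exactly when $k\kappa^2=o(p)$.

Section 2 reviews earlier work. Section 3 presents the algorithm, Section 4 presents the lower bounds, and Section 5 discusses limitations. All proofs are in the supplementary Section 6.

## 2 Background

Throughout, $X=(x_{ij})\in\mathbb R^{n\times p}$ has full column rank, rows $x_i^\top$ and columns $x^{(j)}$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The smallest singular value, condition number and number of non-zero elements are $\sigma_{\min}(\cdot)$, $\kappa(\cdot)$ and $\mathrm{nnz}(\cdot)$. The matrix $P_Z$ is the orthogonal projection onto the column space $\mathrm{col}(Z)$. Finally, $e_j$ is a standard basis vector and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

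### 2.1 Row-wise Subsampling for Least Squares

Let $\widehat\beta=(X^\top X)^{-1}X^\top y$. Weighted least squares on a subsample is the case of (1) in which $Z=WX$ for a sparse diagonal matrix $W$.

Deterministic rules that ignore $y$ cannot give small coresets (Boutsidis et al., 2013). Among randomized rules, leveraged volume sampling is unbiased and uses $O(p\log p+p/\epsilon)$ rows (Dereziński et al., 2018). For $\epsilon<1$, Chen and Price (2019, Theorem 1.1) select $O(p/\epsilon)$ weighted rows, using $X$ alone, such that

$$E\|y-X\widetilde\beta\|^2\le(1+\epsilon)\|y-X\widehat\beta\|^2\quad\text{for every }y\in\mathbb R^n.\tag{2}$$

They also show that this number of rows has the optimal order.

### 2.2 Numerical Sparsity and Element-wise Sampling

As in Gupta and Sidford (2018), we measure numerical sparsity row by row. Let $\mathcal X(p,k,\kappa)$ consist of the matrices with $p$ columns and any number of rows such that

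$$\|x_i\|_1^2\le k\|x_i\|^2\ \text{ for all } i,\qquad \kappa(X)\le\kappa .$$

A row with at most $k$ non-zeros satisfies the first inequality. Gupta and Sidford use this structure inside iterative solvers, which draw fresh elements at each step.

Most work on a single subdata matrix aims at $\|X-Z\|_2\le\epsilon'\|X\|_2$. Achlioptas et al. (2013) and Braverman et al. (2021) obtain near-optimal results with sampling probabilities that involve $|x_{ij}|\,\|x_i\|_1$. The theorem of Li et al. (2024) converts such an approximation into a relative error bound when $\epsilon'$ is of order $\epsilon^{1/2}\kappa^{-4}\|y-X\widehat\beta\|/\|y\|$. However, if $X$ is a column of ones, spectral approximation requires $(1-\epsilon'^2)n$ elements. Table 1 compares the resulting budgets.

**Table 1.** Elements used for $(1+\epsilon)$-relative error on $\mathcal X(p,k,\kappa)$, for small $\epsilon$.

| Method | Number of elements | Sampling type |
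|---|---|---|
| Dereziński et al. (2018) | $O(p^2\log p+p^2/\epsilon)$ | Row-wise |
| Chen and Price (2019) | $O(p^2/\epsilon)$ | Row-wise |
| Li et al. (2024), or any spectral sparsifier | can grow linearly in $n$ | Element-wise |
| Algorithm 1 | $(1+9\sqrt\epsilon)k\kappa^2p/\epsilon$ | Element-wise |

The closest lower bounds concern other tasks. Braverman et al. (2021) treat spectral approximation, and Nelson and Nguyen (2014) treat subspace embeddings chosen without seeing $X$. Here $Z$ may depend on $X$ and need not approximate it.

## 3 Calibrated Core-Elements

This section defines the element budget, describes the algorithm and states its guarantee.

### 3.1 Problem Setup

An *$\epsilon$-scheme* for $X$ consists of three objects:

- a random seed $\omega$, whose law does not depend on $y$;
- a matrix $Z=Z(\omega)\in\mathbb R^{n\times q}$;
- a measurable estimator $\widetilde\beta=f(\omega,Z^\top y)$ satisfying (2).

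All three may depend on $X$ in any way. We call $q$ the *width* and $E\,\mathrm{nnz}(Z)$ the *size*. Estimators of the form (1) have width $p$, as do the more general estimators $DZ^\top y$ considered by Li et al. (2024). The quantity of interest is

$$s^*(p,k,\kappa,\epsilon)=\sup_{X\in\mathcal X(p,k,\kappa)}\ \inf\{\text{size of an $\epsilon$-scheme of width $p$ for }X\}.$$

With few elements per column, the main difficulty is that $Z^\top X$ may be nearly singular. We use the fact that $\det(Z^\top X)$ is linear in each column of $Z$. If the columns are sparsified one at a time, a single linear constraint per column keeps the determinant fixed.

The following routine, $\mathrm{Calibrate}(x,w,v,m)$, enforces one such constraint. Its inputs are an integer $m\ge1$ and vectors $x,w,v\in\mathbb R^n$ with $w^\top x\ne0$. We require $v_i>0$ when $x_i\neq0$, and $v_i=0$ otherwise. Write $V=\operatorname{diag}(v)$.

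- Keep each non-zero $x_i$ independently with probability $\pi_i=x_i^2/(x_i^2+v_i)$. Set $z'_i=x_i/\pi_i$ for the kept elements and $z_i'=0$ elsewhere.
- Draw indices $i_1,\dots,i_m$ independently of each other and of $z'$, with probabilities $v_iw_i^2/(w^\top Vw)$. Return

$$z=z'-\frac{w^\top(z'-x)}{m}\sum_{l=1}^m\frac{e_{i_l}}{w_{i_l}} .$$

**Lemma 1.** *The output $z$ vanishes wherever $x$ does, and it always satisfies $w^\top z=w^\top x$. Moreover,*

$$Ez=x,\qquad \operatorname{cov}(z)\preceq(1+1/m)V,\qquad E\,\mathrm{nnz}(z)\le m+\sum_{i:\,x_i\ne0}x_i^2/v_i .$$

Adjusting sampling weights to reproduce a known total is the calibration idea of Deville and Särndal (1992). The total used here is the determinant, and the adjustment is randomized so that it adds no bias.

### 3.2 Main Algorithm

Define

$$\gamma_j=\{(X^\top X)^{-1}\}_{jj}^{1/2},\qquad a_i=\sum_{j=1}^p\gamma_j|x_{ij}|,\qquad \mu(X)=\sum_{i=1}^na_i^2 .$$

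The quantity $\mu(X)$ does not change when the columns of $X$ are rescaled.

> **Algorithm 1.** Calibrated core-elements $(X,\epsilon,m)$
>
> 1. Set $Z=X$ and $\eta=\epsilon/(1+\epsilon)$.
> 2. For $j=1,\dots,p$:
>    - let $w_j=X(Z^\top X)^{-1}e_j$;
>    - let $v_i=\dfrac{\eta\,\gamma_j|x_{ij}|}{(1+1/m)\|w_j\|^2a_i}$ if $x_{ij}\ne0$, and $v_i=0$ otherwise;
>    - replace column $j$ of $Z$ by $\mathrm{Calibrate}(x^{(j)},w_j,v,m)$.
> 3. Return $Z$. For any response $y$, use $\widetilde\beta=(Z^\top X)^{-1}Z^\top y$.

Step $j$ needs $w_j$ only on the support of $x^{(j)}$. Its norm can be computed from $X^\top X$, and $(Z^\top X)^{-1}$ changes by a rank-one update. The construction therefore takes $O\{\sum_i\mathrm{nnz}(x_i)^2+p^3\}$ arithmetic operations and $mp$ index draws. Each response then costs $O\{\mathrm{nnz}(Z)+p^2\}$.

### 3.3 Theoretical Properties

**Theorem 2.** *Let $X$ have full column rank, let $\epsilon>0$, and let $m\ge1$ be an integer. The output of Algorithm 1 has the following properties.*

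*(a) In every realization, $Z$ vanishes wherever $X$ does, and $\det(Z^\top X)=\det(X^\top X)$.*

*(b) For every fixed $y$, we have $E\widetilde\beta=\widehat\beta$, and (2) holds.*

*(c) $E\,\mathrm{nnz}(Z)\le(1+1/m)(1+\epsilon)^2\mu(X)/\epsilon+mp$.*

*In particular, if $X\in\mathcal X(p,k,\kappa)$, $\epsilon\le1$ and $m=\lceil\epsilon^{-1/2}\rceil$, then*

$$E\,\mathrm{nnz}(Z)\le(1+9\sqrt\epsilon)\frac{\mu(X)}{\epsilon}\le(1+9\sqrt\epsilon)\frac{k\kappa^2p}{\epsilon}.\tag{3}$$

The proof shows that holding the determinant fixed makes the residual vector a martingale. Martingales were used to analyze sequential sparsification by Kyng and Sachdeva (2016), and Durfee et al. (2017) studied graph sparsifiers that approximately preserve determinants. Our argument needs only second moments, which is why no logarithm appears.

**Remark 3.** Randomization is necessary for (1). Let $X$ be a column of ones, and let $Z=z$ be a fixed vector with $s<n$ non-zeros and $z^\top X\ne0$. For $y=z$, the ratio of the loss of (1) to the optimal loss is $n\|z\|^2/(z^\top X)^2\ge n/s$.

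## 4 Lower Bounds

We now show that the leading constant in (3) cannot be reduced. We first construct a sparse matrix that no substantially sparser matrix can represent, and then derive the bounds from it.

### 4.1 Proposed Construction

The first lemma says that the column space of $Z$ must capture a definite part of $X$. It is a standard Bayes risk calculation. Chen and Price (2019) likewise use Gaussian noise to bound the number of rows.

**Lemma 4.** *Every $\epsilon$-scheme for $X\in\mathbb R^{n\times p}$, of any width, satisfies*

$$E\|P_ZX\|_F^2\ \ge\ \frac{\sigma_{\min}^2(X)\,p^2}{(\sqrt{\epsilon n}+\sqrt p)^2}.$$

We therefore need an upper bound on $\|P_ZX\|_F$ that holds for all sparse $Z$ at once. Rounding the entries of $Z$ does not give a usable net, because a tiny change in an ill-conditioned $Z$ can move its column space far. The next lemma covers the column spaces directly. Its proof adapts the rank argument for entrywise powers of a near-identity matrix (Alon, 2009).

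**Lemma 5.** *Let $1\le q\le n$ and $q\le s\le nq$ be integers, and let $0<\theta\le1$. There is a set $\mathcal H$ of orthogonal projections of rank $q$ with*

$$|\mathcal H|\le\{500\,nq/(\theta^2s)\}^s$$

*and the following property. For every $Z\in\mathbb R^{n\times q}$ of rank $q$ with $\mathrm{nnz}(Z)\le s$, some $H\in\mathcal H$ satisfies $\|P_Z-H\|_F^2\le2\theta q$.*

The hard matrix comes from the random block pattern of Kane and Nelson (2014). Given positive integers $d,g,n$, put

$$b=dg,\qquad t=n/g,\qquad N=nd=bt .$$

Divide $b$ columns into $d$ groups of size $g$. A *slot* is the set of $g$ positions belonging to one row and one group. Independently in each of the $N$ slots, place a uniformly random sign at a uniformly random position. Call the resulting $n\times b$ matrix $B$. Deleting a few columns from a suitable realization of $B$ gives the matrix in the next lemma.

**Lemma 6.** *For $0<\zeta\le1/10$ and an integer $K\ge1$, there is $C_0=C_0(\zeta,K)$ such that the following holds whenever $g\ge C_0$ and $n\ge C_0b$. There is a matrix $A\in\{0,\pm1\}^{n\times b_0}$, with $(1-2\zeta)b\le b_0\le b$ and at most $d$ non-zeros per row, such that $\|A^\top A-tI\|_2\le2\zeta t$ and*

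$$\|P_ZA\|_F\le\sqrt{\mathrm{nnz}(Z)}+7\zeta\sqrt N\tag{4}$$

*for every real matrix $Z$ with $n$ rows and at most $Kb$ columns.*

Thus, up to a small error, each non-zero element of $Z$ accounts for at most one non-zero element of $A$.

### 4.2 Theoretical Properties

**Theorem 7.** *For $0<\delta<1$ and $K\ge1$, there is $C=C(\delta,K)$ with the following property. Let $d\ge1$ and $p\ge Cd$ be integers, and let $0<\epsilon\le1/C$. Then there is a matrix $X$ with $p$ columns, at most $d$ non-zeros per row and $\kappa(X)\le1+\delta$, for which every $\epsilon$-scheme of width at most $Kp$ has size at least*

$$(1-\delta)\,dp/\epsilon .$$

For this matrix, (3) gives the upper bound $(1+9\sqrt\epsilon)(1+\delta)^2dp/\epsilon$. Algorithm 1 is therefore asymptotically optimal on these matrices, for every $d$.

To obtain the dependence on $\kappa$, we append columns that put one large element in each row. This lowers the numerical sparsity while leaving the hard regression problem in place.

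**Theorem 8.** *(a) For $0<\delta<1$, there is $C=C(\delta)$ such that, whenever $k\ge2$, $\kappa\ge1+\delta$, $p\ge Ck\kappa^2$ and $0<\epsilon\le1/C$,*

$$(1-\delta)\frac{(\sqrt k-1)^2\kappa^2p}{\epsilon}\ \le\ s^*(p,k,\kappa,\epsilon)\ \le\ (1+\delta)\frac{k\kappa^2p}{\epsilon}.$$

*(b) There is an absolute constant $C$ such that, whenever $k,\kappa\ge2$, $p\ge C$ and $0<\epsilon\le1/C$,*

$$\frac{p\min(p,k\kappa^2)}{C\epsilon}\ \le\ s^*(p,k,\kappa,\epsilon)\ \le\ \frac{10\,p\min(p,k\kappa^2)}{\epsilon}.$$

**Remark 9.** Exact and numerical sparsity compare differently with row selection.

- *Exact sparsity.* If every row has at most $d$ non-zeros, the row coreset of Chen and Price (2019) has $O(dp/\epsilon)$ non-zero elements. In the range of Theorem 7, element selection gains at most a constant factor in the worst case.
- *Numerical sparsity.* Let $\epsilon\le1$. Take an orthogonal $p\times p$ matrix that has no zero element and is close enough to the identity, and stack $\lceil1/\epsilon\rceil$ copies of it. The result lies in $\mathcal X(p,2,1)$, so Algorithm 1 uses at most $20p/\epsilon$ elements in expectation. A rule that selects a set $S$ of rows without seeing $y$, and satisfies (2), is a scheme whose $Z$ is the diagonal indicator matrix of $S$. Lemma 4 gives $E|S|\ge p/(4\epsilon)$. The selected rows therefore contain at least $p^2/(4\epsilon)$ non-zero elements in expectation.

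## 5 Discussion

The worst-case budget of core-elements is governed by $k\kappa^2$. This confirms the suggestion of Li et al. (2024) that numerical sparsity reduces the budget. It also shows that the benefit disappears once $k\kappa^2$ is of order $p$.

The results have three limitations. First, the guarantees are in expectation and the lower bounds are worst-case; we do not claim that $\mu(X)/\epsilon$ is optimal for each individual matrix. Second, for fixed $k$, Theorem 8(a) leaves a gap between $(\sqrt k-1)^2$ and $k$. Third, constructing $Z$ costs as much as forming and inverting $X^\top X$. Algorithm 1 thus saves storage and time per response, but it does not speed up a single regression. Whether its budget can be attained with a construction as fast as that of Li et al. remains open.

---

**SUPPLEMENTARY MATERIAL**

## 6 Technical details

### 6.1 Proof of Lemma 1

The vector $z'$ has mean $x$ and covariance $V$. Since $w^\top x\ne0$, we have $\nu:=w^\top Vw>0$. Each drawn index has $v_iw_i\ne0$, so it lies in the support of $x$. Together with $\pi_i\le x_i^2/v_i$, this proves the claims about the support and the size.

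Put $u=m^{-1}\sum_le_{i_l}/w_{i_l}$. Then $w^\top u=1$ and

$$z-x=(I-uw^\top)(z'-x).$$

Hence $w^\top z=w^\top x$. Since $u$ is independent of $z'$, we also have $Ez=x$.

Direct calculation gives $\bar u:=Eu=Vw/\nu$ and $Euu^\top\preceq\bar u\bar u^\top+V/(m\nu)$. Therefore

$$\operatorname{cov}(z)=V-2\nu\bar u\bar u^\top+\nu Euu^\top\preceq(1+1/m)V.\qquad\square$$

### 6.2 Proof of Theorem 2

Let $Z_j$ be the matrix after step $j$, with $Z_0=X$. Write $Z_j=Z_{j-1}+\xi_je_j^\top$, and let $\mathcal F_j$ be the history up to step $j$. The algorithm has finitely many outcomes, so all moments below are finite.

*Part (a).* Suppose that $Z_{j-1}^\top X$ is invertible. Then $Z_{j-1}^\top w_j=e_j$. Column $j$ of $Z_{j-1}$ is still $x^{(j)}$, so $w_j^\top x^{(j)}=1$. Lemma 1 therefore applies and gives $\xi_j^\top w_j=0$. By the matrix determinant lemma,

$$\det(Z_j^\top X)=\det(Z_{j-1}^\top X)(1+\xi_j^\top w_j)=\det(Z_{j-1}^\top X).$$

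By induction, every step is well defined and the determinant is preserved. The claim about the support follows from Lemma 1.

*A martingale estimate.* Fix a deterministic $u_0\in\mathbb R^n$ and define

$$u_j=u_{j-1}-w_j\,\xi_j^\top u_{j-1},\qquad j=1,\dots,p .$$

Since $Z_j^\top w_j=e_j$, we have $Z_j^\top u_j=(Z_j^\top-e_j\xi_j^\top)u_{j-1}=Z_{j-1}^\top u_{j-1}$. Thus

$$Z_j^\top u_j=X^\top u_0,\qquad u_j-u_0\in\mathrm{col}(X).\tag{5}$$

The vector $w_j$ is $\mathcal F_{j-1}$-measurable and $E(\xi_j\mid\mathcal F_{j-1})=0$, so $(u_j)$ is a martingale.

Let $D_j$ be the diagonal matrix with entries $\gamma_j|x_{ij}|/a_i$, where $0/0=0$. These matrices are deterministic, and $\sum_jD_j\preceq I$. Lemma 1 and the choice of $v$ give

$$E(\|u_j-u_{j-1}\|^2\mid\mathcal F_{j-1})=\|w_j\|^2\,u_{j-1}^\top\operatorname{cov}(\xi_j\mid\mathcal F_{j-1})\,u_{j-1}\le\eta\,u_{j-1}^\top D_ju_{j-1}.$$

Because $u_{j-1}=E(u_p\mid\mathcal F_{j-1})$, Jensen's inequality gives $E(u_{j-1}^\top D_ju_{j-1})\le E(u_p^\top D_ju_p)$. Summing the orthogonal increments, we obtain

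$$E\|u_p\|^2\le\|u_0\|^2+\eta\sum_jE(u_p^\top D_ju_p)\le\|u_0\|^2+\eta E\|u_p\|^2 .$$

As $1/(1-\eta)=1+\epsilon$, it follows that

$$E\|u_j\|^2\le E\|u_p\|^2\le(1+\epsilon)\|u_0\|^2,\qquad j=0,\dots,p.\tag{6}$$

*Part (b).* Take $u_0=y-X\widehat\beta$. By (5), $u_p\in y+\mathrm{col}(X)$ and $Z^\top u_p=0$. Since $Z^\top X$ is invertible, this forces $u_p=y-X\widetilde\beta$. Now $Eu_p=u_0$ gives $E\widetilde\beta=\widehat\beta$, and (6) gives (2).

*Part (c).* Fix $j$ and take $u_0=X(X^\top X)^{-1}e_j$, whose norm is $\gamma_j$. By (5), $u_{j-1}\in\mathrm{col}(X)$ and $Z_{j-1}^\top u_{j-1}=e_j$. Hence $u_{j-1}=w_j$, and (6) gives $E\|w_j\|^2\le(1+\epsilon)\gamma_j^2$. By Lemma 1,

$$E\,\mathrm{nnz}(Z)\le mp+\frac{1+1/m}{\eta}\sum_j\frac{E\|w_j\|^2}{\gamma_j^2}\sum_i\gamma_j|x_{ij}|a_i\le mp+\frac{(1+1/m)(1+\epsilon)^2}{\epsilon}\mu(X).$$

*The bound (3).* The vector $u_0$ in part (c) has inner product one with $x^{(j)}$, so $\gamma_j\|x^{(j)}\|\ge1$. Also $\gamma_j\le1/\sigma_{\min}(X)$. Therefore

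$$p\le\sum_{i,j}\gamma_j^2x_{ij}^2\le\mu(X)\le\frac{k\|X\|_F^2}{\sigma_{\min}^2(X)}\le k\kappa^2p .$$

For $\epsilon\le1$ and $m=\lceil\epsilon^{-1/2}\rceil$, we have $(1+1/m)(1+\epsilon)^2\le1+7\sqrt\epsilon$ and $mp\le2\sqrt\epsilon\,\mu(X)/\epsilon$. Substituting these into (c) proves (3). $\square$

### 6.3 Proof of Lemma 4

Let $y=X\beta+\psi$, where $\beta\sim N(0,\tau^2I_p)$, $\psi\sim N(0,I_n)$ and $\omega$ are independent. By (2) and the Pythagorean theorem, $E\|X(\widetilde\beta-\widehat\beta)\|^2\le\epsilon(n-p)$. Also $E\|X(\widehat\beta-\beta)\|^2=p$. Minkowski's inequality gives

$$\sigma_{\min}^2(X)\,E\|\widetilde\beta-\beta\|^2\le(\sqrt{\epsilon n}+\sqrt p)^2 .$$

Given $\omega$, observing $Z^\top y$ is equivalent to observing $P_Zy$. The posterior covariance of $\beta$ is therefore $(X^\top P_ZX+\tau^{-2}I)^{-1}$. Using $\operatorname{tr}(M^{-1})\ge p^2/\operatorname{tr}(M)$ for positive definite $M$, and then Jensen's inequality, we get

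$$E\|\widetilde\beta-\beta\|^2\ge\frac{p^2}{E\|P_ZX\|_F^2+p\tau^{-2}} .$$

Combine the two displays and let $\tau\to\infty$. $\square$

### 6.4 Proof of Lemma 5

Fix a set of $s$ positions in an $n\times q$ matrix. Put $\ell=\lceil18s/(\theta^2q)\rceil$ and $u=\ell q/s$. Since $q\le s$, we have $18/\theta^2\le u\le19/\theta^2$.

The polynomials of degree at most $2\ell q$ in $s$ variables form a space of dimension

$$R=\binom{s+2\ell q}{s}\le\{\mathrm e(1+2u)\}^s\le(9u)^s\le \mathrm e^{\theta us}=\mathrm e^{\theta\ell q}.$$

The last inequality uses $\mathrm e^{\theta u}\ge\theta^2u^2/2\ge9u$.

Suppose that $Z_0,\dots,Z_R$ have rank $q$, are supported on the fixed positions, and satisfy $\|P_{Z_i}-P_{Z_j}\|_F^2>2\theta q$ for $i\ne j$. Define

$$\Gamma_{ij}=\left\{\frac{\det(Z_i^\top Z_j)^2}{\det(Z_i^\top Z_i)\det(Z_j^\top Z_j)}\right\}^{\ell}.$$

Let $\phi_1,\dots,\phi_q$ be the principal angles between $\mathrm{col}(Z_i)$ and $\mathrm{col}(Z_j)$. Then

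$$\Gamma_{ij}=\prod_l\cos^{2\ell}\phi_l,\qquad \|P_{Z_i}-P_{Z_j}\|_F^2=2\sum_l\sin^2\phi_l .$$

Hence $\Gamma_{ii}=1$, and $0\le\Gamma_{ij}<\mathrm e^{-\theta\ell q}\le1/R$ for $i\ne j$. The matrix $\Gamma$ is strictly diagonally dominant, so it is invertible.

On the other hand, the $R+1$ functions $Z\mapsto\det(Z^\top Z_j)^{2\ell}$ are polynomials of degree $2\ell q$ in the $s$ free entries of $Z$. They are linearly dependent, so the matrix with entries $\det(Z_i^\top Z_j)^{2\ell}$ is singular. It differs from $\Gamma$ only by row and column scalings, which is a contradiction.

A maximal separated family thus has at most $R\le(171/\theta^2)^s$ members. By maximality, its projections cover all matrices of rank $q$ supported on the fixed positions. Taking the union over the $\binom{nq}{s}\le(\mathrm e\,nq/s)^s$ choices of positions finishes the proof, since $171\mathrm e<500$. $\square$

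### 6.5 Proof of Lemma 6

We use two published results.

- *Bernstein's inequality* (Vershynin, 2018, Theorem 2.8.1). Let $W_1,\dots,W_n$ be independent and centered, with $E\exp\{|W_i|/(4d)\}\le2$. Then $\operatorname{pr}(|\sum_iW_i|>\lambda nd)\le2\exp(-c\lambda^2n)$ for $0<\lambda\le1$, where $c>0$ is absolute.
- *Grothendieck factorization* (Tropp, 2009, Theorem 5.3 of the arXiv version). Every real symmetric $b\times b$ matrix can be written as $G=DTD$, where $D$ is nonnegative and diagonal, $\operatorname{tr}(D^2)=1$, and $\|T\|_2\le2\max_{u,v\in\{\pm1\}^b}u^\top Gv$.

Put $q=Kb$. Taking $C_0\ge2K/\zeta^3$ ensures that $1\le q\le\zeta^3n/2\le\zeta^2N$.

*Step 1: a fixed projection.* Let $H$ be a deterministic orthogonal projection of rank $q$, and let $h\ge\zeta^2N$. We claim that

$$\operatorname{pr}\big(\|HB\|_F>\sqrt h+4\zeta\sqrt N\big)\le2\left(\frac{\mathrm e}{\zeta^4g}\right)^{h}.\tag{7}$$

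We estimate $HB$ from a small sample of slots, in the spirit of Maurey's empirical method (Pisier, 1981). Mark each slot with probability $\zeta$, independently of the other slots and of $B$. Write $B=B'+B''$ for the marked and unmarked parts, and set $Y=HB'/\zeta$. Each row has $d$ slots, so

$$E(\|Y-HB\|_F^2\mid B)=(\zeta^{-1}-1)\,d\operatorname{tr}(H)\le\zeta^2N/2 .$$

By Markov's inequality, $\|Y-HB\|_F\le\zeta\sqrt N$ with conditional probability at least $1/2$.

Suppose that this event and the event in (7) both occur. Then $Y\ne0$, and we set $U=Y/\|Y\|_F$. Using $HU=U$ and $\|HB\|_F\le\sqrt N$, we find

$$\begin{aligned}\langle U,B''\rangle&=\langle U,HB-\zeta Y\rangle=(1-\zeta)\|Y\|_F+\langle U,HB-Y\rangle\\&\ge\|HB\|_F-3\zeta\sqrt N>\sqrt h+\zeta\sqrt N .\end{aligned}$$

Let $\Lambda=\{(i,j):|U_{ij}|>\zeta/\sqrt N\}$, so that $|\Lambda|\le N/\zeta^2$. (If $Y=0$, let $\Lambda$ be empty.) Let $L$ be the number of non-zero elements of $B''$ in $\Lambda$. Positions outside $\Lambda$ contribute at most $\zeta\sqrt N$ to $\langle U,B''\rangle$. Positions inside contribute at most $\sqrt L$, by the Cauchy–Schwarz inequality. Thus $L>h$. It follows that the probability in (7) is at most $2\operatorname{pr}(L>h)$.

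Now condition on the marks and on $B'$. This fixes $\Lambda$, while the unmarked slots remain independent and uniform. Hence $L$ is a sum of independent indicators with mean at most $\lambda=N/(\zeta^2g)$. The Chernoff bound $\operatorname{pr}(L\ge h)\le(\mathrm e\lambda/h)^h$, together with $h\ge\zeta^2N$, proves (7).

*Step 2: a union bound.* For each integer $s\in[\zeta^2N,N]$, let $\mathcal H_s$ be the set from Lemma 5 with $\theta=\zeta^2/(4K)$. Since $nq=KNg$, we have

$$|\mathcal H_s|\le(C_1g)^s,\qquad C_1=8000K^3\zeta^{-6}.$$

Apply (7) with $h=s+\zeta^2N\le2N$, and sum over $H$ and $s$. The inequalities

$$\|HB\|_F\le\sqrt{s+\zeta^2N}+4\zeta\sqrt N\quad\text{for all such }s\text{ and all }H\in\mathcal H_s\tag{8}$$

then hold except with probability at most $2N(C_1\mathrm e^2\zeta^{-8}g^{-\zeta^2})^N$. For large $C_0$, this is at most $2N\cdot16^{-N}\le1/8$.

*Step 3: conditioning.* Write $B^\top B=\Delta+G$, where $\Delta$ is the diagonal part. Each $\Delta_{jj}$ is binomial with mean $t\ge C_0$ and variance at most $t$. By Chebyshev's and Markov's inequalities, more than $\zeta b$ columns have $|\Delta_{jj}-t|>\zeta t$ with probability at most $1/(\zeta^3C_0)$. This is at most $1/4$ for large $C_0$.

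Fix $u,v\in\{\pm1\}^b$, and let $B_i^\top$ be row $i$ of $B$. Then $u^\top Gv=\sum_iW_i$, where the variables

$$W_i=(B_i^\top u)(B_i^\top v)-\sum_jB_{ij}^2u_jv_j$$

are independent and centered. Both $B_i^\top u$ and $B_i^\top v$ are sums of $d$ independent signs, and any such sum $S$ has $E\exp\{S^2/(4d)\}\le\sqrt2$. Since $|W_i|\le\{(B_i^\top u)^2+(B_i^\top v)^2\}/2+d$, the Cauchy–Schwarz inequality gives

$$E\exp\{|W_i|/(4d)\}\le\sqrt2\,\mathrm e^{1/4}<2 .$$

By Bernstein's inequality, $\max_{u,v}u^\top Gv\le\zeta^2N/2$ except with probability at most $2\cdot4^b\exp(-c\zeta^4n/4)$. This too is at most $1/4$ for large $C_0$.

The three failure probabilities sum to less than one. Fix a realization of $B$ that avoids all three failures, and factor $G=DTD$ with $\|T\|_2\le\zeta^2N$. As in Tropp's proof of the Bourgain–Tzafriri theorem, delete the columns with $D_{jj}^2>1/(\zeta b)$. There are at most $\zeta b$ of them. Also delete the columns with $|\Delta_{jj}-t|>\zeta t$. The remaining matrix $A$ has at least $(1-2\zeta)b$ columns, and

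$$\|A^\top A-tI\|_2\le\zeta t+\frac{\zeta^2N}{\zeta b}=2\zeta t .$$

*Step 4: an arbitrary $Z$.* Let $Z$ have at most $q$ columns. Keep a maximal independent set of its columns, and add standard basis vectors to obtain $Z'\in\mathbb R^{n\times q}$ of rank $q$. Then $\mathrm{col}(Z)\subseteq\mathrm{col}(Z')$ and

$$\mathrm{nnz}(Z')\le s:=\mathrm{nnz}(Z)+\lceil\zeta^2N\rceil\le \mathrm{nnz}(Z)+2\zeta^2N .$$

If $s>N$, then (4) follows from $\|A\|_F\le\sqrt N<\sqrt s$.

Otherwise, choose $H\in\mathcal H_s$ with $\|P_{Z'}-H\|_F^2\le2\theta q=\zeta^2b/2$. By (8) and $\|A\|_2^2\le2t$,

$$\|P_ZA\|_F\le\|HB\|_F+\|P_{Z'}-H\|_F\|A\|_2\le\sqrt{\mathrm{nnz}(Z)+3\zeta^2N}+5\zeta\sqrt N .$$

This implies (4). $\square$

### 6.6 Proof of Theorem 7

Set

$$\zeta=(\delta/40)^2,\qquad g=\lfloor p/d\rfloor,\qquad b=dg,\qquad n=\lceil b/(\zeta\epsilon)\rceil .$$

For large $C$, we have $b\ge(1-\zeta)p$, and Lemma 6 applies with $\lceil2K\rceil$ in place of $K$. Let $A$ be the resulting matrix.

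Consider an $\epsilon$-scheme for $A$ of width at most $Kp\le2Kb$ and size $s$. By (4), Minkowski's inequality and Lemma 4,

$$\sqrt s+7\zeta\sqrt N\ \ge\ \frac{\sqrt{(1-2\zeta)t}\,(1-2\zeta)b}{\sqrt{\epsilon n}+\sqrt b}\ \ge\ (1-5\sqrt\zeta)\sqrt{\frac{bd}{\epsilon}} .$$

The second inequality uses $b\le\zeta\epsilon n$ and $tb^2/n=bd$. Since $N\le2bd/(\zeta\epsilon)$, we also have $7\zeta\sqrt N\le10\sqrt\zeta\sqrt{bd/\epsilon}$. Therefore

$$s\ge(1-15\sqrt\zeta)^2(1-\zeta)\,dp/\epsilon\ge(1-\delta)\,dp/\epsilon .$$

To obtain exactly $p$ columns, let $X=\operatorname{diag}(A,\sqrt t\,I_{p-b_0})$. Its rows have at most $d$ non-zeros, and $\kappa^2(X)\le(1+2\zeta)/(1-2\zeta)\le(1+\delta)^2$.

Apply any $\epsilon$-scheme for $X$ to responses of the form $(y,0)$. Keep the first $n$ rows of $Z$ and the first $b_0$ coordinates of the estimator. The optimal loss is unchanged and the achieved loss does not increase. This gives an $\epsilon$-scheme for $A$ with the same width and no larger size, so the bound holds for $X$. $\square$

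### 6.7 Proof of Theorem 8

*Part (a).* The upper bound follows from (3). For the lower bound, set $\zeta=\delta/100$, $p_2=\lceil\zeta p\rceil$ and $p_1=p-p_2$. For large $C$, we have $p_2\le2\zeta p$. Define

$$d^*=\frac{(\sqrt k-1)^2\kappa^2p_1}{(1+\zeta)^2p_2},\qquad d=\lfloor d^*\rfloor .$$

Since $k\ge2$, we have $1/(13\zeta)\le d^*\le k\kappa^2/\zeta$. Hence $d\ge(1-13\zeta)d^*>0$ and $p_2/d\ge\zeta^2C$.

For large $C$, Theorem 7 applies with $(\zeta,1/\zeta,p_2)$ in place of $(\delta,K,p)$. It gives a matrix $F$ with $p_2$ columns and $\kappa(F)\le1+\zeta$, whose rows $f_i^\top$ have at most $d$ non-zeros. Every $\epsilon$-scheme for $F$ of width $p\le p_2/\zeta$ has size at least

$$(1-\zeta)\frac{dp_2}{\epsilon}\ \ge\ (1-18\zeta)\frac{(\sqrt k-1)^2\kappa^2p}{\epsilon}.\tag{9}$$

We now embed $F$ in a member of $\mathcal X(p,k,\kappa)$. Choose $\alpha>0$ with

$$\alpha^2=\frac{\kappa^2p_1\sigma_{\min}^2(F)}{\|F\|_F^2}\ \ge\ \frac{\kappa^2p_1}{(1+\zeta)^2p_2}\ \ge\ \frac{d}{(\sqrt k-1)^2}.$$

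Let $X$ consist of $2p_1$ blocks of rows, indexed by $l\in\{1,\dots,p_1\}$ and a sign. Row $i$ of block $(l,\pm)$ is

$$\big(\pm\alpha\|f_i\|\,e_l^\top,\ f_i^\top\big)\in\mathbb R^{p_1+p_2}.$$

Its $\ell_1$ norm is at most $(\alpha+\sqrt d)\|f_i\|\le\sqrt k\,\alpha\|f_i\|$, and its Euclidean norm is at least $\alpha\|f_i\|$. Moreover,

$$X^\top X=2p_1\operatorname{diag}\{\kappa^2\sigma_{\min}^2(F)I_{p_1},\ F^\top F\}.$$

Since $\kappa(F)\le\kappa$, it follows that $X\in\mathcal X(p,k,\kappa)$.

Take any $\epsilon$-scheme of width $p$ for $X$. Given a response $y$ for $F$, let $\bar y$ repeat $y$ in every block. For $\beta=(\beta_1,\beta_2)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$,

$$\|\bar y-X\beta\|^2=2p_1\|y-F\beta_2\|^2+2\alpha^2\|F\|_F^2\|\beta_1\|^2 .$$

Also $Z^\top\bar y=\bar Z^\top y$, where $\bar Z$ is the sum of the row blocks of $Z$, and $\mathrm{nnz}(\bar Z)\le\mathrm{nnz}(Z)$. The last $p_2$ coordinates of the estimator therefore give an $\epsilon$-scheme for $F$ of width $p$ and no larger size. The lower bound follows from (9).

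*Part (b).* By (3), $s^*\le10k\kappa^2p/\epsilon$. We may also run Algorithm 1 on an orthonormal basis $Q$ of $\mathrm{col}(X)$. A scheme for $Q$ gives a scheme for $X$ by a change of coordinates, and $Q\in\mathcal X(p,p,1)$. Hence $s^*\le10p^2/\epsilon$ as well.

For the lower bound, let $C'\ge1$ be the constant of part (a) for $\delta=1/2$. Suppose that $p\ge8C'$ and $\epsilon\le1/C'$. By continuity, there are $k'\in[2,k]$ and $\kappa'\in[2,\kappa]$ with

$$k'\kappa'^2=\min(k\kappa^2,\,p/C').$$

We have $\mathcal X(p,k',\kappa')\subseteq\mathcal X(p,k,\kappa)$ and $(\sqrt{k'}-1)^2\ge k'/12$. Part (a) then gives

$$s^*(p,k,\kappa,\epsilon)\ge\frac{k'\kappa'^2p}{24\epsilon}\ge\frac{p\min(p,k\kappa^2)}{24C'\epsilon}.$$

Taking $C=24C'$ completes the proof. $\square$

## References

Achlioptas, D., Z. Karnin, and E. Liberty (2013). Near-optimal entrywise sampling for data matrices. *Advances in Neural Information Processing Systems 26*.

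Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing 18*, 3–15.

Boutsidis, C., P. Drineas, and M. Magdon-Ismail (2013). Near-optimal coresets for least-squares regression. *IEEE Transactions on Information Theory 59*, 6880–6892.

Braverman, V., R. Krauthgamer, A. Krishnan, and S. Sapir (2021). Near-optimal entrywise sampling of numerically sparse matrices. *Conference on Learning Theory*. arXiv:2011.01777.

Chen, X. and E. Price (2019). Active regression via linear-sample sparsification. *Conference on Learning Theory*. arXiv:1711.10051.

Dereziński, M., M. K. Warmuth, and D. Hsu (2018). Leveraged volume sampling for linear regression. *Advances in Neural Information Processing Systems 31*.

Deville, J.-C. and C.-E. Särndal (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association 87*, 376–382.

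Durfee, D., J. Peebles, R. Peng, and A. B. Rao (2017). Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. *IEEE Symposium on Foundations of Computer Science*. arXiv:1705.00985.

Gupta, N. and A. Sidford (2018). Exploiting numerical sparsity for efficient learning: faster eigenvector computation and regression. *Advances in Neural Information Processing Systems 31*. arXiv:1811.10866.

Kane, D. M. and J. Nelson (2014). Sparser Johnson–Lindenstrauss transforms. *Journal of the ACM 61*(1).

Kyng, R. and S. Sachdeva (2016). Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *IEEE Symposium on Foundations of Computer Science*.

Li, M., J. Yu, T. Li, and C. Meng (2024). Core-elements for large-scale least squares estimation. *Statistics and Computing 34*. arXiv:2206.10240.

Nelson, J. and H. L. Nguyen (2014). Lower bounds for oblivious subspace embeddings. *International Colloquium on Automata, Languages, and Programming*. arXiv:1308.3280.

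Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Tropp, J. A. (2009). Column subset selection, matrix factorization, and eigenvalue optimization. *ACM–SIAM Symposium on Discrete Algorithms*. arXiv:0806.4404.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
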